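\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\POR}{\mathcal{P}_{\mathrm{OR}}}
\newcommand{\PPS}{\mathcal{P}_{\mathrm{PS}}}
\newcommand{\RF}{\mathcal{R}_n^{\mathrm{F}}}
\newcommand{\Imb}{\operatorname{Imb}}

\title{The Limits of Outcome-Free Weighting\\ for Doubly Robust Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weights for estimating an average treatment effect can be chosen before any outcome is seen, as in matching and entropy balancing, or calibrated on a fitted outcome model, as in pseudo-empirical likelihood. We determine when the first approach can match the second. With binary outcomes, $d$ Gaussian covariates and generalized linear working models, one model-calibration constraint per group gives a doubly robust estimator with error $n^{-1/2}$ for all $d\le\sqrt n$. We show that outcome-free weights, with any constraints and unlimited computation, lose this rate at a much smaller dimension. For a logistic outcome model with coefficients of norm at most $R$, the transition occurs at $\log d\sim(2\pi/R)^{2/3}(\log n)^{1/3}$. For a probit model it occurs at $\log d\sim\{\log(1+R^{-2})\log n\}^{1/2}$. We also find the exact exponent of the loss beyond the transition. When $d$ is a power of $n$, the best outcome-free rate is $(d/n)^{1/2}$ for every smooth increasing link. For real outcomes, outcome-free weights retain the root-$n$ rate in some polynomial dimension if and only if the mean function is a polynomial.

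\medskip
\noindent\emph{Keywords:} Average treatment effect, covariate balance, double robustness, entropy balancing, minimax risk, model calibration.
\end{abstract}

\tableofcontents

\section{Introduction}

A widely followed principle for observational studies is that the comparison between treatment and control groups should be fixed before the outcomes are examined \citep{Rubin2008}. Matching, subclassification and inverse probability weighting obey this principle. So do entropy balancing \citep{Hainmueller2012}, covariate balancing propensity scores \citep{Imai2014}, stable balancing weights \citep{Zubizarreta2015} and kernel balancing \citep{Kallus2020}. Each estimates the average treatment effect (ATE) by a weighted sum of outcomes, with weights computed from covariates and treatments alone. We call such methods \emph{outcome-free}; see \citet{BenMichael2021} for a review.

Model calibration \citep{Wu2001} departs from the principle. It fits an outcome regression and balances the fitted values. \citet{Huang2024} used one such constraint in each group to obtain a doubly robust pseudo-empirical likelihood (PEL) estimator. Part of their motivation was a comparison with entropy balancing, which is doubly robust with respect to a \emph{linear} outcome model \citep{Zhao2017} but can need many constraints. This comparison raises a basic question. Is the use of outcomes only a way to save constraints, or does it achieve something that no outcome-free constraints can?

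Much of the existing theory favours the first answer. In fixed dimension, calibration on a growing basis is efficient \citep{Chan2016}. Over a convex outcome class, estimators that are linear in the outcomes are nearly minimax \citep{Donoho1994,Armstrong2021}. Outcome regressions are used to improve on weighting in sparse models with many covariates \citep{Athey2018} and in flexible learning methods \citep{Jin2025,Gu2026}, but those results do not determine what the best outcome-free weights can do. To our knowledge, that has not been determined even for ordinary logistic regression with far fewer covariates than units.

In this paper we answer the question for generalized linear outcome models with $d$ Gaussian covariates. Model calibration is doubly robust at the rate $n^{-1/2}$ for all $d\le\sqrt n$. For a logistic outcome model with coefficient norm at most $R$, outcome-free weighting attains this rate below, and fails to attain it above, the critical dimension
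\begin{equation}\label{crit}
\exp\Big[\{1+o(1)\}\,(2\pi/R)^{2/3}(\log n)^{1/3}\Big].
\end{equation}
This is smaller than every power of $n$. When $d$ is a power of $n$, refusing to look at the outcomes multiplies the minimax mean squared error by a factor of order $d$. The loss arises under assignment mechanisms that no balance check can distinguish from a fair coin. We also prove a converse to the double robustness of moment balancing: in polynomial dimension, the root-$n$ rate is available to outcome-free weights only when the mean function is a polynomial.

Several ideas behind the proofs come from earlier work. Linear estimators can be suboptimal over nonconvex parameter spaces in the white noise model \citep{Cai2004}. Kernel regression in high dimension fits only polynomials of degree about $\log n/\log d$ \citep{Ghorbani2021}. That result concerns prediction, and an average can be estimated far more accurately than a regression function. Our lower bound places a prior on the propensity score, in the tradition of \citet{Robins1997}. It hides a direction behind matching moments \citep{Diakonikolas2017} and uses a second moment calculation of the kind developed for spiked tensors \citep{Montanari2015}. The new step is to approximate the whole vector of posterior mean outcomes, which controls all weight vectors at once. \citet{Cytrynbaum2026} gives related limits on covariate balance in experiments, where they concern variance and there is no confounding.

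Section \ref{s2} describes the setting and the two classes of estimators. Section \ref{s3} gives lower bounds for outcome-free weighting. Section \ref{s4} constructs matching weights and derives the critical dimension, which is our main result (Theorem \ref{main}). Section \ref{s5} contains additional remarks. Regularity conditions and proofs are collected in Section \ref{s6}.

\section{Doubly Robust Estimation}\label{s2}

\subsection{Basic setting and working models}

We observe $n$ independent copies $(x_j,T_j,Y_j)$ of $(x,T,Y)$. Here $x\sim N(0,I_d)$, $T$ is the treatment indicator, and $Y=TY_1+(1-T)Y_0$. The potential outcomes $Y_1$ and $Y_0$ are binary except in Section \ref{s43}. Write $\tau(x)=P(T=1\mid x)$, $m_i(x)=\E(Y_i\mid x)$ and $\mu_i=\E(Y_i)$ for $i=0,1$. The ATE is $\theta=\mu_1-\mu_0$. Two assumptions are in force throughout.
\begin{description}
\item[A1.] \emph{Ignorability.} $T$ and $(Y_1,Y_0)$ are independent given $x$.
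\item[A2.] \emph{Positivity.} $\eta\le\tau(x)\le1-\eta$ for a fixed $\eta\in(0,1/4]$.
\end{description}

Let $\tx=(1,x^\top)^\top$ and fix $R>0$. Let $g:\mathbb R\to(0,1)$ and $G:\mathbb R\to[\eta,1-\eta]$ be known smooth increasing functions, such as $g=\operatorname{expit}$ and $G=\eta+(1-2\eta)\operatorname{expit}$. The working models are
\begin{align*}
\POR&:\quad m_i(x)=g(\beta_i^\top\tx),\ |\beta_i|\le R,\ i=0,1,\quad\text{with $\tau$ arbitrary};\\
\PPS&:\quad \tau(x)=G(\alpha^\top\tx),\ |\alpha|\le R,\quad\text{with $m_0,m_1$ arbitrary}.
\end{align*}
We measure the doubly robust accuracy of an estimator by
\begin{equation}\label{risk}
\sup_{P\in\POR\cup\PPS}\{\E_P(\hat\theta-\theta)^2\}^{1/2}.
\end{equation}

The symbol $|\cdot|$ denotes the Euclidean norm, while $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ refer to the law of $x$. Positive constants $c$ and $C$ depend only on $g,G,R,\eta$ and on any other quantity declared fixed. All statements are for sufficiently large $n$. Conditions {\bf R1}--{\bf R3} of Section \ref{RC}, which include $d\le\sqrt n$, are assumed unless stated otherwise.

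\subsection{Outcome-free estimators}

The \emph{design} consists of $\{(x_j,T_j):j\le n\}$ and any independent randomization used by the analyst. An estimator is \emph{outcome-free} if
\begin{equation}\label{free}
\hat\theta=a_0+\sum_{j=1}^n a_jY_j,
\end{equation}
where $a_0$ and $a=(a_1,\dots,a_n)^\top$ are measurable functions of the design. The weights may be negative or unnormalized. They may depend on $g$, $G$, $R$ and the law of $x$, and may result from any sequence of balance checks and refits.

This class includes the first PEL estimator of \citet{Huang2024}, which is the H\'ajek estimator. It also includes weighting followed by least squares, series or kernel ridge adjustment, provided that tuning does not use the outcomes; compare \citet{BrunsSmith2023}. We write $\RF$ for the infimum of \eqref{risk} over outcome-free estimators, and $\mathcal R_n$ for the infimum over all estimators.

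\subsection{Model-calibrated estimators}

Take three disjoint subsamples $\F_1,\F_2,\F_3$ of size $N=\lfloor n/3\rfloor$. Fit the propensity model on $\F_1$ and put $\hat w(x)=1/G(\hat\alpha^\top\tx)$. Fit the outcome model on the treated units of $\F_2$ and put $\hat m_1(x)=g(\hat\beta_1^\top\tx)$. The fits are defined in Section \ref{pf-prop1}. Choose weights $p_j$ proportional to $T_j\hat w(x_j)$ on $\F_3$, scaled to satisfy the model-calibration constraint
\begin{equation}\label{mc}
\sum_{j\in\F_3}p_j\hat m_1(x_j)=\frac1N\sum_{j\in\F_3}\hat m_1(x_j).
\end{equation}
Let $\hat\mu_1=\min(1,\sum_{j\in\F_3}p_jY_j)$, with $\hat\mu_1=1$ if $\F_3$ has no treated unit. Define $\hat\mu_0$ in the same way from the controls.

\begin{proposition}\label{prop1}
The risk \eqref{risk} of $\hat\mu_1-\hat\mu_0$ is at most $Cn^{-1/2}$, and $\mathcal R_n\asymp n^{-1/2}$.
\end{proposition}

This benchmark follows from standard arguments for $M$-estimators of growing dimension \citep{He2000} and for fitting nuisance functions on separate subsamples \citep{Newey2018}. A proof is included in Section \ref{pf-prop1}.

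\section{Lower Bounds for Outcome-Free Weighting}\label{s3}

\subsection{Mean squared error}

Let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials, and let $Z\sim N(0,1)$. The outcome model enters our bounds through
\[
g_k=\E\{g(RZ)H_k(Z)\},\qquad
\omega_k=\sup_{|\beta|\le R}\ \inf_{\deg p<k}\|g(\beta^\top\tx)-p(x)\|_2 .
\]
Neither quantity depends on $d$.

\begin{theorem}\label{lower}
Let $k$ be an integer such that
\begin{equation}\label{kcond}
2\le k\le(\log n)/18\qquad\text{and}\qquad\{d/(60k)\}^k\ge nd^2 .
\end{equation}
Every outcome-free estimator satisfies
\[
\sup_{P\in\POR}\{\E_P(\hat\theta-\theta)^2\}^{1/2}\ \ge\ c\,\frac{|g_k|}{k}\Big(\frac dn\Big)^{1/2},
\]
where $c$ does not depend on $k$, $d$ or $n$.
\end{theorem}

The proof is in Section \ref{pf-lower}. Informally, $n$ weights can balance polynomials only up to degree about $\log n/\log d$. The next components of the outcome regression remain unbalanced. Among exponentially many directions $\beta$, chance alone produces standardized imbalances of order $(d/n)^{1/2}$ in these components. Real confounding of that size can therefore go unnoticed and uncorrected.

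The theorem involves only $\POR$. It applies whatever propensity model the analyst adopts, and to any larger class of covariate distributions.

\subsection{Balance checks and root-$n$ consistency}

For weights $p$ on the treated units with $\sum_jp_j=1$, let
\[
\mathcal I(p)=\sup_{|\beta|\le R}\Big|\sum_{j:T_j=1}p_j\,g(\beta^\top\tx_j)-\frac1n\sum_{j=1}^ng(\beta^\top\tx_j)\Big|
\]
be the largest imbalance over the outcome model. Let $P_0$ be the law of the design when $\tau\equiv1/2$.

\begin{proposition}\label{prop2}
Suppose that \eqref{kcond} holds.

(a) Under the prior on $\tau$ used to prove Theorem \ref{lower}, the law of the design is within total variation distance $Cn^{-1/2}$ of $P_0$.

(b) Fix $\nu>0$. With $P_0$-probability at least $1-\nu$, all weight vectors $p$ as above satisfy
$\mathcal I(p)+|p|\ge c\,|g_k|\,k^{-1}(d/n)^{1/2}$.
\end{proposition}

By part (a), no diagnostic at the design stage can warn of the bias. Part (b) holds simultaneously for all weights, even in a randomized experiment. Constraint \eqref{mc} avoids this obstacle because it balances only the fitted member of the model.

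In polynomial dimension, the lower bound also holds in probability. It cannot then be avoided by truncating the estimator.

\begin{theorem}\label{prob}
Fix $\gamma>0$ and let $d\ge n^\gamma$. There are $c,\pi_0>0$ such that every outcome-free estimator satisfies
\[
\sup_{P\in\POR}P\{|\hat\theta-\theta|\ge c\,(d/n)^{1/2}\}\ge\pi_0 .
\]
\end{theorem}

Proposition \ref{prop2} and Theorem \ref{prob} are proved in Sections \ref{pf-lower} and \ref{pf-prob}.

\section{Optimal Outcome-Free Weights and the Critical Dimension}\label{s4}

\subsection{A doubly robust outcome-free estimator}\label{s41}

Fix a degree $k\ge0$ and a tolerance $t>0$. Let $\mathcal M_n$ consist of the functions $g(\beta^\top\tx)$ with $\beta$ in a $(1/n)$-net of $\{|\beta|\le R\}$ of cardinality at most $(1+2Rn)^{d+1}$. We estimate $\mu_1$ as follows, and treat $\mu_0$ symmetrically.
\begin{description}
\item[Step 1.] Obtain $\hat w$ from $\F_1$ as before.
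\item[Step 2.] On the treated units of $\F_2$, regress $Y$ on all polynomials of degree less than $k$ by least squares. Call the fit $\hat m$. For a function $m$, let $\hat\Pi m$ be the fit obtained with $m(x_j)$ in place of $Y_j$. Both are zero if $k=0$.
\item[Step 3.] For $v\in[0,1/\eta]^{\F_3}$, define
\[
\Imb(v)=\max_{m\in\mathcal M_n}\Big|\frac1N\sum_{j\in\F_3}(T_jv_j-1)(m-\hat\Pi m)(x_j)\Big| .
\]
Use $v_j=\hat w(x_j)$ if this gives $\Imb(v)\le t$. Otherwise use a minimizer of $\Imb$.
\item[Step 4.] Compute
\[
\tilde\mu_1=\frac1N\sum_{j\in\F_3}\big[\hat m(x_j)+T_jv_j\{Y_j-\hat m(x_j)\}\big].
\]
Set $\tilde\mu_1=0$ instead if $\Imb(v)>t$ or if the design fails condition \eqref{good} below.
\end{description}
The fit $\hat m$ is linear in the outcomes, and every decision depends only on the design. Thus $\tilde\mu_1-\tilde\mu_0$ has the form \eqref{free}.

\begin{theorem}\label{upper}
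Let $D=8(d+\log n)$. With a suitable tolerance, the estimator above attains the following bounds.

(a) With $k=0$, $\RF\le C\{(d+\log n)/n\}^{1/2}$.

(b) With any $k\ge1$ such that $D^{k+4}\le n$,
\[
\RF\le Cn^{-1/2}\{1+\omega_k(d\log n)^{1/2}\},
\]
where $C$ does not depend on $k$, $d$ or $n$.
\end{theorem}

The proof is in Section \ref{pf-upper}.

\subsection{The critical dimension}

For the two standard binary regression models, define $s$ and $\ell_n$ by
\[
\begin{array}{lll}
\text{logistic:}&s=1/2,&\ell_n=(2\pi/R)^{2/3}(\log n)^{1/3};\\[3pt]
\text{probit:}&s=1,&\ell_n=\{\log(1+R^{-2})\,\log n\}^{1/2}.
\end{array}
\]

\begin{theorem}\label{main}
Let $d=d_n\le\sqrt n$, so that $\mathcal R_n\asymp n^{-1/2}$.

(a) For every $g$ satisfying {\bf R2} and every fixed $\gamma>0$, if $d\ge n^\gamma$ then $\RF\asymp(d/n)^{1/2}$.

(b) For the logistic and probit models, if $\limsup(\log d)/\ell_n<1$ then $\RF\asymp n^{-1/2}$.

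(c) For the same models, if $(\log d)/\ell_n\to\xi\in(1,\infty]$ then
\[
(\RF/\mathcal R_n)^2=d^{\,1-\xi^{-(1+s)}+o(1)} .
\]
\end{theorem}

Parts (b) and (c) give the critical dimension \eqref{crit}. The constant $\pi/R$ is the distance from the real line to the nearest pole of $\operatorname{expit}(Rz)$. The proof is in Section \ref{pf-main}.

\subsection{Real-valued outcomes}\label{s43}

Now let $g:\mathbb R\to\mathbb R$ be continuous and strictly increasing, with $|g(z)|\le Ce^{C|z|}$. This replaces {\bf R2} and covers linear and log-linear models. In both working models, allow all real outcomes with $\operatorname{Var}(Y_i\mid x)\le1$ and $\|m_i\|_2\le M$, for a fixed $M\ge\sup_{|\beta|\le R}\|g(\beta^\top\tx)\|_2$.

\begin{theorem}\label{poly}
If $g$ is a polynomial, there is $\gamma>0$ such that $\RF\le Cn^{-1/2}$ for $d\le n^\gamma$. If $g$ is not a polynomial, then for every fixed $\gamma>0$ we have $\RF\ge c(d/n)^{1/2}$ for $n^\gamma\le d\le\sqrt n$.
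\end{theorem}

The linear outcome model of \citet{Zhao2017} is therefore exceptional. In polynomial dimension, no enlargement of the constraint set gives root-$n$ double robustness for a logistic, probit or log-linear outcome model. The proof is in Section \ref{pf-poly}.

\section{Additional Remarks}\label{s5}

Our results give a decision-theoretic reason for calibrating on fitted values. They do not argue against prespecification, since a rule such as \eqref{mc} can be registered in advance. The loss comes from requiring the numerical weights to be fixed before the outcomes are read.

Some limitations should be noted. The matching upper bounds are proved for Gaussian covariates. The weights of Section \ref{s41} may be negative and are expensive to compute; their role is to show that the lower bound is sharp. The critical dimension is established for mean squared error, and the bound in probability only for polynomial $d$. We do not decide whether the root-$n$ rate holds when $(\log d)/\ell_n\to1$. The coefficients $g_k$ are small when $R$ is small, so the asymptotic loss need not be visible at a given sample size. Finally, Proposition \ref{prop1} concerns a sample-split ratio form of model calibration. We have not analysed the PEL ratio statistic in growing dimension.

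\section{Appendix}\label{s6}

\subsection{Regularity conditions and standard tools}\label{RC}

\begin{itemize}
\item[{\bf R1}] $x\sim N(0,I_d)$ and $1\le d\le\sqrt n$.
\item[{\bf R2}] $g:\mathbb R\to(0,1)$ is twice continuously differentiable, $g'>0$, and $g'$ and $g''$ are bounded.
\item[{\bf R3}] $G:\mathbb R\to[\eta,1-\eta]$ satisfies the same conditions on its derivatives.
\end{itemize}
Put $D=8(d+\log n)$ and $\mathbb B=\{x:|x|^2\le D\}$. Since $\E e^{|x|^2/4}=2^{d/2}$,
\begin{equation}\label{ball}
P(x\notin\mathbb B)\le n^{-2}.
\end{equation}

We use the following facts, along with the usual scalar concentration inequalities. See \citet{ODonnell2014} for (T1) and (T2), \citet{Tropp2012} for (T3), and \citet{Vershynin2018} for Chevet's inequality (T4).
\begin{itemize}
\item[(T1)] If $Z,Z'$ are jointly standard normal with correlation $\rho$ and $F=\sum_lF_lH_l$, then $\E\{F(Z)F(Z')\}=\sum_lF_l^2\rho^l$.
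\item[(T2)] A polynomial $p$ of degree at most $k$ in independent Gaussian or Rademacher variables satisfies $\|p\|_q\le(q-1)^{k/2}\|p\|_2$ for $q\ge2$.
\item[(T3)] Let $\Sigma$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $B$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\E\Sigma$. Then $P\{\lambda_{\min}(\Sigma)\le\lambda_-/2\}\le me^{-\lambda_-/(8B)}$ and $P\{\lambda_{\max}(\Sigma)\ge2\lambda_+\}\le me^{-\lambda_+/(3B)}$.
\item[(T4)] The expected $\ell_2\to\ell_3$ norm of an $N\times d$ standard Gaussian matrix is at most $C(N^{1/3}+d^{1/2})$.
\end{itemize}

\subsection{Proof of Proposition \ref{prop1}}\label{pf-prop1}

Both fits have the following form. We observe $N$ copies of $(x,O,U)$, where $O$ and $U$ are binary and $P(O=1\mid x)\ge\eta$. Given $\Gamma\in\{g,G\}$ with antiderivative $\Psi$, let $\hat\beta$ minimize
\[
\frac1N\sum_jO_j\{\Psi(b^\top\tx_j)-U_jb^\top\tx_j\}\qquad\text{over }|b|\le R+1 .
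\]
The propensity fit uses $(O,U,\Gamma)=(1,T,G)$. The treated outcome fit uses $(T,Y,g)$.

\begin{lemma}\label{fit}
Suppose that $\E(U\mid x,O=1)=\Gamma(\beta^\top\tx)$ with $|\beta|\le R$. Then $|\hat\beta-\beta|^2\le CD/n$ with probability at least $1-C/n$. Moreover, for a fixed $\Lambda$ with bounded first and second derivatives, and any nonrandom function $\psi$,
\[
\E\big\langle\Lambda(\hat\beta^\top\tx)-\Lambda(\beta^\top\tx),\psi\big\rangle^2\le C\|\psi\|_2^2/n .
\]
\end{lemma}

\begin{proof}
Let
\[
\zeta=\frac1N\sum_jO_j\tx_j\{U_j-\Gamma(\beta^\top\tx_j)\},\qquad
\hat J=\frac1N\sum_jO_j\Gamma'(\beta^\top\tx_j)\tx_j\tx_j^\top .
\]
For a unit vector $v$, we have $\E(v^\top\tx)^2=1$ and $\E(v^\top\tx)^4\le3$. Choose a constant $K$ so that $\{|\beta^\top\tx|\le K\}\cap\mathbb B$ has probability at least $11/12$. By Cauchy--Schwarz, this event contributes at least $1/2$ to $\E(v^\top\tx)^2$. Hence the summands of $\hat J$, restricted to $\mathbb B$, have mean at least $cI$ and norm at most $CD$. By (T3), (T4) and Gaussian concentration, the event
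\[
\mathcal E=\Big\{\hat J\succeq cI,\ \ \sup_{|v|=1}\frac1N\sum_j|v^\top\tx_j|^3\le C\Big\}
\]
has probability at least $1-C/n$.

Condition on the $(x_j,O_j)$ in $\mathcal E$. Each $v^\top\zeta$ is centred and sub-Gaussian with variance proxy $C/n$. A union bound over a $(1/2)$-net of the sphere gives $|\zeta|^2\le CD/n$ with probability at least $1-1/n$.

On $\mathcal E$, Taylor's theorem and H\"older's inequality show that the gradient of the loss at $\beta+\Delta$ is $\hat J\Delta-\zeta+O(|\Delta|^2)$. Its inner product with $\Delta$ is positive when $|\Delta|$ is a large constant multiple of $(D/n)^{1/2}$. By convexity, $\hat\beta$ lies inside this sphere and the gradient vanishes there. This proves the first claim and gives $\hat\beta-\beta=\hat J^{-1}\zeta+O(D/n)$.

On the same event, the inner product in the lemma is $y^\top\hat J^{-1}\zeta+O(\|\psi\|_2D/n)$, where $y=\E\{\Lambda'(\beta^\top\tx)\psi(x)\tx\}$ and $|y|\le C\|\psi\|_2$. The first term has conditional second moment at most $C|y|^2/n$ on $\mathcal E$, and $D^2/n^2\le C/n$. On the exceptional event, the inner product is at most $C\|\psi\|_2$ in absolute value.
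\end{proof}

Condition on $\F_1$ and $\F_2$. The sum $\sum_jp_jY_j$ is a product of two bounded averages divided by a third. Replacing the averages by their means gives
\[
\mu^*=\frac{\langle1,\hat m_1\rangle\langle\tau\hat w,m_1\rangle}{\langle\tau\hat w,\hat m_1\rangle}.
\]
The denominator is at least $c$, because $\tau\hat w\ge\eta$ and $|\hat\beta_1|\le R+1$. The truncated ratio is bounded and is Lipschitz near these means. Therefore $\E\{\hat\mu_1-\min(1,\mu^*)\}^2\le C/n$. The numerator of $\mu^*-\mu_1$ equals each of
\begin{gather*}
\langle1,\hat m_1\rangle\langle\tau\hat w-1,m_1\rangle-\mu_1\langle\tau\hat w-1,\hat m_1\rangle,\\
\langle1,\hat m_1-m_1\rangle\langle\tau\hat w,m_1\rangle-\mu_1\langle\tau\hat w,\hat m_1-m_1\rangle .
\end{gather*}
The fits $\hat w$ and $\hat m_1$ are independent. Under $\PPS$, apply Lemma \ref{fit} with $\Lambda=1/G$ to the first expression. Under $\POR$, apply it with $\Lambda=g$ to the second. In both cases $\E(\mu^*-\mu_1)^2\le C/n$. The control group is handled in the same way.

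Finally, $\mathcal R_n\ge cn^{-1/2}$ follows from the two-point method with $\tau\equiv1/2$, $m_0\equiv g(0)$, and $m_1\equiv g(0)$ or $m_1\equiv g(n^{-1/2})$. \qed

\subsection{Proofs of Theorem \ref{lower} and Proposition \ref{prop2}}\label{pf-lower}

Let $u$ and $v$ be independent and uniform on $\{-1,1\}^d$, and write $\E_u$ for averaging over $u$. Put $z_u=u^\top x/\sqrt d$ and $\rho=u^\top v/d$. Comparison with Gaussian moments gives $\E e^{d\rho^2/4}\le\sqrt2$. Define
\[
f_u(x)=g(Rz_u),\qquad \tilde f_u=f_u-\E_vf_v,\qquad
h_u(x)=\binom dk^{-1/2}\sum_{|A|=k}\ \prod_{l\in A}u_lx_l ,
\]
where $A$ ranges over subsets of $\{1,\dots,d\}$ and, in this product, $x_l$ is the $l$th coordinate of $x$. Then $|\tilde f_u|\le1$ and $\|h_u\|_2=1$.

Let $\lambda=d/120$ and $\varepsilon=(\lambda/n)^{1/2}$. Let $\bar h_u$ be $h_u$ truncated to $[-1/(2\varepsilon),1/(2\varepsilon)]$. The prior on the propensity score is
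\[
\tau_u(x)=\{1+\varepsilon\bar h_u(x)\}/2\ \in[1/4,3/4].
\]
With $S_j=2T_j-1$, the likelihood ratio of the design with respect to $P_0$ is $L_u=\prod_j\{1+\varepsilon S_j\bar h_u(x_j)\}$. Put
\[
\bar L=\E_uL_u,\qquad V_j=\E_u\{L_u\tilde f_u(x_j)\},
\]
and write $\E_0$ for expectation under $P_0$.

\begin{lemma}\label{post}
Under \eqref{kcond},
\[
\E_0(\bar L-1)^2\le C/n\qquad\text{and}\qquad\sum_{j=1}^n\E_0(V_j-\varepsilon g_kS_j)^2\le Ck^2 .
\]
\end{lemma}

\begin{proof}
\emph{(1) Truncation.} Let $\delta=\|h_u-\bar h_u\|_2$, which does not depend on $u$. By (T2), {\bf R1} and $7\log13<18$,
\begin{equation}\label{trunc}
\delta^2\le(2\varepsilon)^{12}\E h_u^{14}\le n^{-3}13^{7k}\le n^{-2}\le(nd^2)^{-1}.
\end{equation}

\emph{(2) The covariance kernel.} Let $Q=\langle h_u,h_v\rangle$. Then $\binom dkQ$ is the coefficient of $z^k$ in $\prod_l(1+zu_lv_l)$. On the complex circle $|z|=r$,
\[
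\prod_l|1+zu_lv_l|^2=\prod_l(1+r^2+2u_lv_l\operatorname{Re}z)\le\exp(dr^2+2dr|\rho|).
\]
Take $r=k/(d\sigma)$, where $\sigma=|\rho|+(k/d)^{1/2}$. Then $dr^2/2+dr|\rho|\le k$. Cauchy's estimate and $\binom dk\ge(d/k)^k$ give $|Q|\le(e\sigma)^k$.

Put $W=d\rho^2+k$, so that $(e\sigma)^2\le15W/d$. Since $|Q|\le1$ and $k\ge2$, we obtain $Q^2\le(15W/d)^k$ and $\lambda|Q|\le W/8$. Using $W^k\le(8k/e)^ke^{W/8}$,
\[
\E(Q^2e^{\lambda|Q|})\le\Big(\frac{120k}{ed}\Big)^k\E e^{W/4}\le\sqrt2\Big(\frac{60k}d\Big)^k\le\frac{\sqrt2}{nd^2}.
\]
As $e^y\le e+y^2e^y$ for $y\ge0$, it follows that $\E e^{\lambda|Q|}\le C$. The kernel $\bar Q=\langle\bar h_u,\bar h_v\rangle$ satisfies $|\bar Q-Q|\le2\delta$, and $\lambda\delta\le1$. Thus \eqref{trunc} yields
\begin{equation}\label{kernel}
\lambda^2\E(\bar Q^2e^{\lambda|\bar Q|})\le C/n .
\end{equation}

\emph{(3) The contribution of the other units.} Let $L'_u$ be the product of the factors of $L_u$ over a fixed set of $m\le n$ units. Let $(F_u)$ be random variables independent of those units, with $\E_0F_u^2\le B$ for every $u$. We claim that
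\begin{equation}\label{others}
\E_0\big[\E_u\{(L'_u-1)F_u\}\big]^2\le CB/n .
\end{equation}
Under $P_0$ the $S_j$ are fair signs independent of the covariates. So the left side equals
\[
\E_{u,v}\big[\{(1+\varepsilon^2\bar Q)^m-1\}\,\E_0(F_uF_v)\big].
\]
We have $|(1+y)^m-1-my|\le(my)^2e^{m|y|}$. By \eqref{kernel}, the part that is nonlinear in $\bar Q$ contributes at most $CB/n$. The linear part is $m\varepsilon^2\E_0\|\E_u(F_u\bar h_u)\|_2^2$, where the norm is over a fresh copy of $x$. Bessel's inequality on the cube gives
\[
\|\E_u(F_uh_u)\|_2^2=\binom dk^{-1}\sum_{|A|=k}\Big\{\E_u\Big(F_u\prod_{l\in A}u_l\Big)\Big\}^2\le\binom dk^{-1}\E_uF_u^2 .
\]
The linear part is therefore at most $2\lambda B\{\binom dk^{-1}+\delta^2\}\le CB/n$. This proves \eqref{others}. The choice $F_u=1$ gives the first assertion of the lemma.

\emph{(4) The contribution of unit $j$.} Let $L'_u$ omit unit $j$, and take $F_u=\{1+\varepsilon S_j\bar h_u(x_j)\}\tilde f_u(x_j)$. Since $\E_u\tilde f_u=0$,
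\[
V_j=\varepsilon S_j\kappa(x_j)+\E_u\{(L'_u-1)F_u\},\qquad\kappa=\E_u(\bar h_u\tilde f_u).
\]
In view of \eqref{others} and $n\varepsilon^2\le d$, it remains to show that
\begin{equation}\label{kappa}
\|\kappa-g_k\|_2\le Ckd^{-1/2}.
\end{equation}
Write
\begin{equation}\label{three}
\begin{split}
\kappa-g_k={}&\big[\E_u\{H_k(z_u)f_u\}-g_k\big]-(\E_vf_v)\,\E_uH_k(z_u)\\
&+\E_u\big[\{\bar h_u-H_k(z_u)\}\tilde f_u\big].
\end{split}
\end{equation}
The odd moments of $\rho$ vanish, and its even moments of positive order are at most $1/d$. By (T1), every square integrable $F$ satisfies
\[
\|\E_uF(z_u)-\E F(Z)\|_2^2\le\E F(Z)^2/d .
\]
So the first two terms of \eqref{three} have norm at most $d^{-1/2}$. Gaussian integration by parts gives $\langle h_u,H_k(z_u)\rangle=\prod_{l<k}(1-l/d)^{1/2}$, whence $\|h_u-H_k(z_u)\|_2^2\le k^2/d$. The third term thus has norm at most $kd^{-1/2}+\delta$. This proves \eqref{kappa}.
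\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\mathcal R<\infty$ be the supremum in the theorem, and put $a_+=\sum_ja_jT_j$. Throughout take $m_0\equiv g(0)$.

First let $\tau\equiv1/2$. With $m_1\equiv g(0)$, the variance of $\hat\theta$ given the design is $g(0)\{1-g(0)\}|a|^2$. The conditional biases under $m_1\equiv g(R)$ and $m_1\equiv g(0)$ differ by $\{g(R)-g(0)\}(a_+-1)$. Therefore
\[
\E_0|a|^2\le C\mathcal R^2,\qquad\E_0(a_+-1)^2\le C\mathcal R^2 .
\]
If $\E_0a_+<1/2$, then $\mathcal R\ge c$ and we are done. So assume that $\E_0a_+\ge1/2$.

Next let $\tau=\tau_u$, and compare $m_1=f_u$ with $m_1=f_v$. Both laws belong to $\POR$ and have the same ATE. The two expectations of $\hat\theta$ thus differ by at most $2\mathcal R$. Their difference is
\[
\E_0\Big[L_u\sum_ja_jT_j\{f_u(x_j)-f_v(x_j)\}\Big].
\]
Averaging over $u$ and $v$ gives $|\E_0\sum_ja_jT_jV_j|\le2\mathcal R$. Since $T_jS_j=T_j$, Cauchy--Schwarz and Lemma \ref{post} yield
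\[
\varepsilon|g_k|/2\le\varepsilon|g_k|\E_0a_+\le2\mathcal R+Ck(\E_0|a|^2)^{1/2}\le Ck\mathcal R .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
Part (a) follows from $\E_0|\bar L-1|\le Cn^{-1/2}$. For part (b), Lemma \ref{post} and Markov's inequality show that, with probability at least $1-\nu$,
\[
\bar L\le2,\qquad\frac1n\sum_jS_j\le\frac12,\qquad\sum_j(V_j-\varepsilon g_kS_j)^2\le Ck^2 .
\]
Given $p$, put $a_j=T_jp_j-1/n$. Then $|a|\le|p|$ and $\sum_ja_jS_j\ge1/2$. Also $|\sum_ja_j\tilde f_u(x_j)|\le2\mathcal I(p)$ for every $u$, so $|\sum_ja_jV_j|\le4\mathcal I(p)$. Hence $\varepsilon|g_k|/2\le4\mathcal I(p)+Ck|p|$.
\end{proof}

\subsection{Proof of Theorem \ref{prob}}\label{pf-prob}

We keep the notation $u,\rho,z_u,f_u,a_+$, write $z_{uj}=u^\top x_j/\sqrt d$, and use a different prior on $\tau$.

\medskip\noindent\emph{(1) The prior.} Fix $k$ with $\gamma k\ge3$ and put $K=4k+4$. Write $g(Rz)=p(z)+r(z)$, where $p$ is the Gaussian projection on polynomials of degree less than $k$. The function $r$ is not in the span of
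\[
\{H_l:0\le l<K\}\cup\{rH_l:1\le l<k\}.
\]
Otherwise $g$ would be rational, and a bounded rational function cannot be strictly increasing on $\mathbb R$. By $L^1$--$L^\infty$ duality there is a function $h$ with $|h|\le1$ that is orthogonal to this span and has $\kappa_0=\E\{h(Z)r(Z)\}>0$.

Set $\varepsilon^2=d/(8n)$ and $\tau_u=\{1+\varepsilon h(z_u)\}/2$, and define $L_u$ and $\bar L$ accordingly. By (T1), $Q=\langle h(z_u),h(z_v)\rangle$ satisfies $|Q|\le|\rho|^K$. For $m\le n$ and fixed $l$, we therefore have
\begin{equation}\label{simple}
\begin{gathered}
(1+\varepsilon^2Q)^m\le e^{d\rho^2/8},\qquad
|(1+\varepsilon^2Q)^m-1|\le d|\rho|^Ke^{d\rho^2/8},\\
\E(|\rho|^le^{d\rho^2/8})\le Cd^{-l/2}.
\end{gathered}
\end{equation}

\medskip\noindent\emph{(2) Two properties of the design.} We show that, with $P_0$-probability tending to one, the following hold for all polynomials $q(u)$ of degree less than $k$ and all $a\in\mathbb R^n$:
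\begin{gather}
\tfrac12\E_uq^2\le\E_u(L_uq^2)\le2\E_uq^2,\label{low}\\
\E_u\Big\{\sum_ja_jT_jr(z_{uj})\Big\}^2+\E_u\Big(L_u\Big[\sum_ja_jT_j\{r(z_{uj})-\varepsilon\kappa_0\}\Big]^2\Big)\le C|a|^2.\label{high}
\end{gather}
In the orthonormal monomial basis on the cube, the quadratic form $\E_u\{(L_u-1)q^2\}$ has at most $d^{2k}$ entries. By \eqref{simple}, each has second moment at most $Cd^{1-K/2}$. Its expected squared Frobenius norm is at most $C/d$, which proves \eqref{low}.

Now consider the matrix of the second quadratic form in \eqref{high}. Since $|r|\le1+|p|$, \eqref{low} bounds its $j$th diagonal entry by $C\{1+\E_up(z_{uj})^2\}$. This is at most $C$ when $x_j\in\mathbb B$, by (T2) and $D\le16d$.

For the other entries, put
\[
F=(1+\varepsilon h)(r-\varepsilon\kappa_0)=r+\varepsilon(hr-\kappa_0)-\varepsilon^2\kappa_0h .
\]
By the choice of $h$, the function $F$ is orthogonal to $H_0,\dots,H_{k-1}$. By (T1) and \eqref{simple}, each off-diagonal entry has second moment at most
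\[
\E_{u,v}\{(1+\varepsilon^2Q)^{n-2}\langle F(z_u),F(z_v)\rangle^2\}\le Cd^{-k}\le Cn^{-3}.
\]
So the off-diagonal part tends to zero in Frobenius norm. The same argument with $\varepsilon=0$ handles the first form. With \eqref{ball}, this proves \eqref{high}.

\medskip\noindent\emph{(3) Conclusion.} Let $t=c_1\varepsilon$, and suppose that $P(|\hat\theta-\theta|\ge t)<\pi_0$ throughout $\POR$. The constants below do not depend on $c_1$ or $\pi_0$. Again take $m_0\equiv g(0)$.

Let $\tau\equiv1/2$, with $m_1\equiv g(0)$ or $m_1\equiv g(R)$. Given the design, the fourth moment of $\hat\theta-\theta$ is at most $C$ times its squared second moment. By the Paley--Zygmund inequality, both conditional mean squared errors are at most $4t^2$, except with $P_0$-probability $C\pi_0$. Outside this exception, $|a|+|a_+-1|\le Ct$.

For $m_1=f_u$ we can write
\[
\hat\theta-\theta=q(u)+\sum_ja_jT_jr(z_{uj})+\zeta .
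\]
Here $q$ is a design-dependent polynomial of degree less than $k$, and $\zeta$ has second moment at most $|a|^2$ given $u$ and the design. By (T2) and Paley--Zygmund, $q(u)^2\ge\E_uq^2/4$ for a fraction at least $9^{-k}$ of the cube.

Take $\tau\equiv1/2$ and average over $u$. Suppose that \eqref{high} holds, that $|a|\le Ct$, and that $\E_uq^2$ exceeds a large multiple of $t^2$. Chebyshev's inequality then gives $|\hat\theta-\theta|\ge t$ with conditional probability at least $9^{-k}/2$. Such designs have $P_0$-probability at most $2\cdot9^k\pi_0$.

For small $\pi_0$, there is therefore a design event $\mathcal A$ with $P_0(\mathcal A)\ge1/2$ on which \eqref{low} and \eqref{high} hold and
\[
|a|^2+\E_uq^2\le Ct^2,\qquad a_+\ge1/2 .
\]
Finally, take $\tau=\tau_u$ and $m_1=f_u$ with $u$ uniform. On $\mathcal A$ we have $\bar L\ge1/2$, so $\mathcal A$ has probability at least $1/4$ under this mixture. Given the design, $u$ has density $L_u/\bar L$. By \eqref{low} and \eqref{high}, the conditional second moment of $\hat\theta-\theta-\varepsilon\kappa_0a_+$ is at most $Ct^2$ on $\mathcal A$.

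If $c_1$ is small, Chebyshev's inequality gives $|\hat\theta-\theta|\ge t$ with conditional probability at least $1/2$. The mixture probability of this event is then at least $1/8$, a contradiction when $\pi_0\le1/8$. \qed

\subsection{Proof of Theorem \ref{upper}}\label{pf-upper}

We first prove part (b), for $\mu_1$. Put $q=d\log n$ and $\sigma=\omega_k+q^{-1/2}$. Take $t=K\sigma(q/n)^{1/2}$ for a large constant $K$. Note that $\log|\mathcal M_n|\le Cq$ and $D^kq^2\le n$.

\medskip\noindent\emph{(1) Size of the weights.} Let $\phi(x)$ be the vector of orthonormal multivariate Hermite polynomials $H_\iota(x)$ of total degree $\deg\iota<k$. Mehler's formula states that
\[
\sum_\iota y^{\deg\iota}H_\iota(x)^2=(1-y^2)^{-d/2}\exp\{y|x|^2/(1+y)\},\qquad0<y<1,
\]
where the sum is over all degrees. Taking $y=1/D$ gives $|\phi(x)|^2\le3D^{k-1}\le D^k$ on $\mathbb B$.

By (T2) and \eqref{ball}, every polynomial $p$ of degree less than $k$ has $\E(p^21_{\mathbb B^c})\le3^k\|p\|_2^2/n\le\|p\|_2^2/2$. The dimension of $\phi$ is at most $n$, and $n/D^k\ge D^4$. Hence (T3) shows that, with probability at least $1-C/n$,
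\begin{equation}\label{good}
\begin{gathered}
x_j\in\mathbb B\ \text{ for all }j,\qquad
\hat\Sigma:=\frac1N\sum_{j\in\F_2}T_j\phi(x_j)\phi(x_j)^\top\succeq\frac\eta4I,\\
\frac1N\sum_{j\in\F_3}\phi(x_j)\phi(x_j)^\top\preceq2I .
\end{gathered}
\end{equation}

The weight of $Y_j$ in $\tilde\mu_1$ is $a_j=T_jv_j/N$ on $\F_3$. On $\F_2$ it is $a_j=T_j\phi(x_j)^\top\hat\Sigma^{-1}b/N$, where $b=N^{-1}\sum_{\F_3}(1-T_jv_j)\phi(x_j)$. Under \eqref{good}, $|b|\le\sqrt2/\eta$ and $\sum_{\F_2}a_j^2=b^\top\hat\Sigma^{-1}b/N$. Thus, in every case,
\begin{equation}\label{size}
|a|^2\le C/n,\qquad\sum_j|a_j|\le C,\qquad|\tilde\mu_1|\le C .
\end{equation}

\medskip\noindent\emph{(2) Size of the residuals.} For $m\in\mathcal M_n$, let $m^\perp$ be its residual after Gaussian projection on $\phi$. Then $\|m^\perp\|_2\le\omega_k$, and $|m^\perp|\le2D^{k/2}$ on $\mathbb B$. By Bernstein's inequality, \eqref{ball} and a union bound, with probability at least $1-C/n$,
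\[
\max_{m\in\mathcal M_n}\frac1N\sum_{j\in\F_2}m^\perp(x_j)^2\le2\omega_k^2+CD^kq/n\le C\sigma^2 .
\]
Least squares contracts the empirical norm on the treated units. So $\hat\Sigma\succeq\eta I/4$ implies $\|\hat\Pi m^\perp\|_2\le C\sigma$. Consequently, on an event determined by $\F_2$ with probability at least $1-C/n$, all the functions $r_m=m-\hat\Pi m=m^\perp-\hat\Pi m^\perp$ satisfy
\[
\|r_m\|_2\le C\sigma,\qquad\sup_{\mathbb B}|r_m|\le CD^{k/2}.
\]

\medskip\noindent\emph{(3) The balance check.} Condition on $\F_1$ and $\F_2$ in this event, and let $w$ be either $1/\tau$ or $\hat w$. Apply Bernstein's inequality to $\{Tw(x)-1\}r_m(x)1_{\mathbb B}(x)$, and take a union bound over $\mathcal M_n$. With probability at least $1-C/n$,
\[
\Imb(w)\le C\sigma\|w-1/\tau\|_2+C\sigma(q/n)^{1/2}+CD^{k/2}q/n .
\]
The last term is at most $Cn^{-1/2}\le C\sigma(q/n)^{1/2}$. Under $\PPS$, Lemma \ref{fit} gives $\|\hat w-1/\tau\|_2\le C(D/n)^{1/2}\le C(q/n)^{1/2}$ with probability at least $1-C/n$. For large $K$, the following therefore hold with probability at least $1-C/n$. Under either model, Step 3 finds $v$ with $\Imb(v)\le t$. Under $\PPS$, it retains $\hat w$. By \eqref{size}, the exceptional events add at most $C/n$ to the mean squared error.

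\medskip\noindent\emph{(4) The outcome model holds.} Choose $m\in\mathcal M_n$ whose parameter is within $1/n$ of $\beta_1$. Then $|m-m_1|\le C\sqrt D/n\le Cn^{-1/2}$ on $\mathbb B$. Also,
\[
\sum_ja_jm(x_j)-\frac1N\sum_{j\in\F_3}m(x_j)=\frac1N\sum_{j\in\F_3}(T_jv_j-1)r_m(x_j).
\]
Outside the exceptional events, the mean of $\tilde\mu_1$ given the design is thus within $t+Cn^{-1/2}$ of $N^{-1}\sum_{\F_3}m_1(x_j)$. Its conditional variance is at most $|a|^2$. Hence $\E(\tilde\mu_1-\mu_1)^2\le C(t^2+1/n)$.

\medskip\noindent\emph{(5) The propensity model holds.} Put $\hat m=0$ when $\hat\Sigma\succeq\eta I/4$ fails. Then $\hat m$ depends only on $\F_2$, and
\[
\E\|\hat m\|_2^2\le(4/\eta)\E Y_1^2\le C .
\]
Outside the exceptional events, $\tilde\mu_1$ is the average in Step 4 with $v_j=\hat w(x_j)$. Given $\F_1$ and $\F_2$, that average has variance at most $C(1+\|\hat m\|_2^2)/n$ and bias $\langle\hat w-1/\tau,\tau(m_1-\hat m)\rangle$. Lemma \ref{fit}, applied conditionally on $\F_2$, bounds the mean square of this bias by $C/n$. This proves part (b).

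\medskip
For part (a), condition \eqref{good} only requires that all $x_j\in\mathbb B$, and $r_m=m$. Take $t=K(D/n)^{1/2}$. Since $g$ is Lipschitz, symmetrization and the contraction inequality bound the expected supremum over $|\beta|\le R$ of the absolute centred average of $\{Tw(x)-1\}g(\beta^\top\tx)$ by $C(d/n)^{1/2}$. The bounded differences inequality then gives
\[
\Imb(w)\le\|w-1/\tau\|_2+C(D/n)^{1/2}
\]
with probability at least $1-1/n$. This replaces the displayed bound in (3), and the remaining steps are unchanged. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf-main}

For part (a), $g$ is bounded and nonconstant, so infinitely many $g_k$ are nonzero. Fix such a $k$ with $\gamma(k-2)>1$. Then \eqref{kcond} holds for large $n$, and Theorems \ref{lower} and \ref{upper}(a) give the result.

For the other parts, let $b=\pi/R$ in the logistic case and $b=\frac12\log(1+R^{-2})$ in the probit case. In both cases $\ell_n^{1+s}=2b(\log n)^s$.

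\begin{lemma}\label{herm}
For the logistic and probit models, $g_k\ne0$ for all odd $k$, and $\log|g_k|\sim-bk^s$ as $k\to\infty$ through odd values. Also $\log\omega_k\le-\{b+o(1)\}k^s$.
\end{lemma}

\begin{proof}
The density $g'$ has characteristic function $\varphi(y)=\pi y/\sinh(\pi y)$ or $\varphi(y)=e^{-y^2/2}$. Both are positive, even and decreasing in $|y|$. For $k\ge1$ and $0<r\le R$, Gaussian integration by parts and Fourier inversion give
\[
\E\{g(\beta_0+rZ)H_k(Z)\}=\frac1{2\pi\sqrt{k!}}\int(-\mathrm iy)^{k-1}e^{-\mathrm iy\beta_0/r}\varphi(y/r)e^{-y^2/2}\,dy .
\]
The modulus is at most
\[
J_k=\frac{2^{k/2-1}\Gamma(k/2)}{\pi\sqrt{k!}}\ \E\varphi(\chi_k/R),
\]
where $\Gamma$ is now the gamma function and $\chi_k^2$ is chi-squared with $k$ degrees of freedom. Equality holds when $\beta_0=0$, $r=R$ and $k$ is odd. Thus $|g_k|=J_k>0$ for odd $k$, and $\omega_k^2\le\sum_{l\ge k}J_l^2$. By Stirling's formula, the first factor of $J_k$ has order $k^{-3/4}$.

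In the probit case, $\E\varphi(\chi_k/R)=(1+R^{-2})^{-k/2}$. In the logistic case, $e^{-\pi y}\le\varphi(y)\le(1+2\pi y)e^{-\pi y}$ for $y\ge0$. Jensen's inequality and the uniformly sub-Gaussian tails of $\chi_k-\sqrt k$ then give
\[
e^{-b\sqrt k}\le\E\varphi(\chi_k/R)\le C\sqrt k\,e^{-b\sqrt k}.
\]
So $\log J_k\sim-bk^s$ in both cases, and summing over $l\ge k$ gives the bound on $\omega_k$.
\end{proof}

\noindent\emph{Upper bounds.} Suppose that $\log d\le\{\xi+o(1)\}\ell_n$ with $0<\xi<\infty$. Since $\log\log n=o(\ell_n)$, also $\log D\le\{\xi+o(1)\}\ell_n$. Take $k=\lfloor\log n/\log D\rfloor-4$. Then $k\ge\{1-o(1)\}\log n/(\xi\ell_n)$, and Lemma \ref{herm} gives
\[
\log(\omega_k^2\,d\log n)\le\{\xi-\xi^{-s}+o(1)\}\ell_n .
\]
For $\xi<1$ this tends to $-\infty$. Theorem \ref{upper}(b) and $\RF\ge\mathcal R_n$ then prove part (b). For $1<\xi<\infty$ it proves the upper bound in part (c). For $\xi=\infty$, use Theorem \ref{upper}(a).

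\medskip\noindent\emph{Lower bound.} Under the hypothesis of part (c), let $k$ be the smallest odd integer with $k\log\{d/(60\log n)\}\ge\log(nd^2)$. Then
\[
k=\{1+o(1)\}\log n/\log d+O(1).
\]
Hence \eqref{kcond} holds and $k=d^{o(1)}$. If $\xi<\infty$, Lemma \ref{herm} gives $\log g_k^2=-\{\xi^{-(1+s)}+o(1)\}\log d$. If $\xi=\infty$, it gives $\log g_k^2\ge-Ck^s=-o(\log d)$. Theorem \ref{lower} completes the proof. \qed

\subsection{Proof of Theorem \ref{poly}}\label{pf-poly}

Suppose that $g$ is a polynomial of degree $k-1$, and take $\gamma<1/(k+4)$. Use the estimator of Section \ref{s41}, omitting the balance check and setting $v_j=\hat w(x_j)$. Condition \eqref{good} fails with probability at most $C/n$, and the error is then $|\mu_1|\le M$.

Under $\POR$ and \eqref{good}, we have $\hat\Pi m_1=m_1$. The conditional mean of $\tilde\mu_1$ is therefore $N^{-1}\sum_{\F_3}m_1(x_j)$, and its conditional variance is at most $|a|^2\le C/n$. Under $\PPS$, step (5) of Section \ref{pf-upper} applies because $\E Y_1^2\le1+M^2$. This proves the first assertion.

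Suppose that $g$ is not a polynomial. By continuity, infinitely many $g_k$ are nonzero. Fix one with $\gamma(k-2)>1$, and give the outcomes standard normal errors. In the proof of Lemma \ref{post}, inequality \eqref{others} needs only $\|\tilde f_u\|_2\le C$. Boundedness of $g$ was otherwise used only for the three terms of \eqref{three}.

The first term has norm at most $Cd^{-1/2}$, because $H_k(Z)g(RZ)$ is square integrable. For the other two, use H\"older's inequality with $\|f_u\|_4\le C$. By (T2), both $\|\E_uH_k(z_u)\|_4$ and $\|h_u-H_k(z_u)\|_4$ are at most $Cd^{-1/2}$. Moreover,
\[
\|h_u-\bar h_u\|_4^4\le(2\varepsilon)^{10}13^{7k}\le d^{-2}.
\]
Thus \eqref{kappa} and Lemma \ref{post} remain valid, with constants depending on the fixed $k$. The proof of Theorem \ref{lower} now applies with conditional variance $|a|^2$, and gives $\RF\ge c(d/n)^{1/2}$. \qed

\end{document}
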